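# Sharp worst-case ε-ball guarantees for decentralized fused Bayesian learners

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bayesian reinforcement learning; Decentralized training; Information fusion; Equal-neighbor gossip; Time-varying directed graphs

**Abstract.** Fused Bayesian-learner architectures (FBLAs) keep the policies of $N$ agents within an ε-ball whose known radius involves unspecified network constants. We determine the worst-case radius asymptotically, including its leading constant. We assume equal-neighbor gossip on time-varying strongly connected digraphs, a common initialization, and bounded local covariances and precision-weighted gradients. In units of the resulting bound on one local update, the radius is $(2e+o(1))\,n!$ for $N=2n$ and $(\sinh 1+o(1))\,(n+1)!$ for $N=2n+1$. We also bound the disagreement of the fused covariances, with the asymptotically optimal worst-case exponent and no upper bound on the local precisions. Both results follow from exact asymptotics for the worst-case convergence time of equal-neighbor averaging on strongly connected digraphs.

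## 1. Introduction

In decentralized reinforcement learning, each agent trains a copy of a policy and exchanges parameters with its neighbors. Local updates separate the copies and gossip draws them together. A basic guarantee is that all copies stay in a ball around their average, as shown for gossip-based actor-learners in [2].

Saucan, Das and Win [1] extended this approach to Bayesian policy gradient learners [3], whose Gaussian posteriors are fused through a Kullback–Leibler criterion. Their main result [1, Theorem 3.3] bounds the disagreement of the policy means by a multiple of $C/(1-q)$, and that of the covariances after $L$ gossip steps by a multiple of $Cq^L$. The constants $C$ and $q<1$ come from a joint spectral radius argument [4] and are not evaluated. The covariance bound also deteriorates as the local posteriors become more precise.

These constants describe equal-neighbor averaging, whose worst-case speed has been studied extensively [4–7]. On strongly connected digraphs, [7] gives an upper bound $O(N^{N+1})$ and a lower bound $\Omega(2^{N/3})$ on the convergence time. The strongest upper bound that we know comes from the $s$-energy method [8–10], which extends to such digraphs [9, Sec. 4.1]. For weights at least $\rho$, the 1-energy is at most $3eN\rho^{-\lfloor N/2\rfloor}$ [10], and here $\rho=1/N$. The corresponding lower bound in [8] uses freely chosen weights. Recent analyses use minimum-entry estimates [11] or general seminorm arguments [12]. For a fixed undirected graph, the maximal relaxation time is known to be $(1+o(1))N^3/54$ [13].

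In this work, we obtain results of the latter precision for directed graphs and apply them to the FBLAs, without changing the algorithms. Our contributions are:

- the worst-case convergence time of equal-neighbor averaging, up to a factor $1+o(1)$, on both time-varying and fixed strongly connected digraphs;
- ε-ball guarantees that need one assumption fewer than [1], with examples showing that the radius for the means and the exponent for the covariances are asymptotically optimal.

Up to polynomial factors, our convergence time is smaller than the bound from [10] by $(2e)^{N/2}$. It also shows a parity effect: time variation slows the worst network by a factor asymptotic to $2$ for even $N$, and by a factor of order $N$ for odd $N$.

Several ingredients come from earlier work. Tracking sorted values follows [9,16]. Our slowest fixed graph essentially joins two of the ladders that Aksoy, Chung and Peng [14] used to obtain factorially unbalanced stationary distributions (see also [15] on small eigenvalues of directed Laplacians). Slowing a network by moving agents between positions appears in [17].

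Sec. 2 fixes the model and Sec. 3 states the results. The proofs are in the appendices.

## 2. Background

**Notation.** Throughout, $N\geq2$ and $n=\lfloor N/2\rfloor$. In the statements, $o(1)$ is bounded by a quantity that depends only on $N$ and vanishes as $N\to\infty$. Statements containing it are made for sufficiently large $N$. We write $a\wedge b=\min(a,b)$, $\operatorname{osc}x=\max_i x_i-\min_i x_i$, and $\preceq$ for the positive semidefinite order. The Dobrushin coefficient of a row-stochastic matrix is

$$\tau(P)=\frac12\max_{i,j}\sum_l|P_{il}-P_{jl}|=\max_{\operatorname{osc}x=1}\operatorname{osc}(Px).$$

It is submultiplicative and at most one.

**Gossip algorithms.** An agent *listens to* itself and to its in-neighbors. The equal-neighbor matrix of a digraph has row $i$ uniform on the agents to which $i$ listens. Let $\mathcal M_N$ be the set of these matrices for strongly connected digraphs on $N$ agents, and put

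$$\tau_N(t)=\max_{\Omega_1,\dots,\Omega_t\in\mathcal M_N}\tau(\Omega_t\cdots\Omega_1),\qquad \sigma_N(t)=\max_{\Omega\in\mathcal M_N}\tau(\Omega^t).$$

**Fused Bayesian learners.** We recall [1, Algorithm 1]. At iteration $k$, the communication graph has equal-neighbor matrix $\Omega^{(k)}$. Agent $i$ has a confidence weight $w_i>0$, with $\sum_iw_i=1$, and a Gaussian gradient posterior with mean $\hat g_i^{(k)}$ and covariance $\hat G_i^{(k)}\succ0$. The agents run $L$ gossip steps on their precisions:

$$\Lambda_i^{(0)}=Nw_i[\hat G_i^{(k)}]^{-1},\qquad \Lambda_i^{(L)}=\sum_l\big[(\Omega^{(k)})^L\big]_{il}\Lambda_l^{(0)}.$$

The variant FBLA-PMG sets $\tilde\Lambda_i=\Lambda_i^{(L)}$. In FBLA-PMGC, all agents take the same member of $\{\Lambda_j^{(L)}\}_j$ as $\tilde\Lambda_i$. With learning rate $\beta$ and $\upsilon_i^{(k)}=\tilde\Lambda_i^{-1}\Lambda_i^{(0)}\hat g_i^{(k)}$, the update is

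$$\theta_i^{(k+1)}=\sum_j\Omega_{ij}^{(k)}\big(\theta_j^{(k)}+\beta\upsilon_j^{(k)}\big),\qquad \Theta_i^{(k+1)}=\tilde\Lambda_i^{-1}.\tag{1}$$

As in [1, App. C], the vectors $\theta_i^{(0)}$ coincide. Bars denote averages over the agents.

## 3. The optimal ε-ball

### 3.1. Worst-case gossip

The relevant time scales are

$$T_N=\begin{cases}e\,n!,&N=2n,\\ \tfrac12\sinh(1)\,(n+1)!,&N=2n+1,\end{cases}\qquad S_N=\begin{cases}\tfrac12e\,n!,&N=2n,\\ e\,n!,&N=2n+1.\end{cases}$$

**Lemma 3.1.** *For every $N\geq 2$, $\tau_N(n)\le1-1/(n+1)!$. Moreover, for all $t\ge0$,*

$$\tau_N(t)\le(1+o(1))e^{-(1-o(1))t/T_N},\qquad \sigma_N(t)\le(1+o(1))e^{-(1-o(1))t/S_N}.$$

**Lemma 3.2.** *For all $t\ge0$,*

$$\tau_N(t)\ge(1-o(1))e^{-(1+o(1))t/T_N},\qquad \sigma_N(t)\ge(1-o(1))e^{-(1+o(1))t/S_N}.$$

Thus the joint spectral radius of $\mathcal M_N$, acting modulo constant vectors, is $1-(1+o(1))/T_N$. This is the infimum of the values of $q$ in [1] that serve all graph sequences. Likewise, the largest modulus of an eigenvalue other than $1$ of a matrix in $\mathcal M_N$ is $1-(1+o(1))/S_N$.

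Covariance fusion requires a multiplicative estimate.

**Lemma 3.3.** *Every $\Omega\in\mathcal M_N$ satisfies $[\Omega^L]_{il}\ge(1-\epsilon_L)[\Omega^L]_{jl}$ for all $i,j,l$, with either of the following choices:*

*(i) $\epsilon_L=N!\,\tau(\Omega^L)$, for every $N$ and $L\ge N-1$;*

*(ii) $\epsilon_L=N^8e^{-(1-o(1))L/S_N}$, for large $N$ and every $L$.*

### 3.2. Theoretical guarantees

The assumptions of [1] are, for all $i$ and $k$:

A.1) The communication graph is strongly connected, so $\Omega^{(k)}\in\mathcal M_N$.

A.2) $\|[\hat G_i^{(k)}]^{-1}\|_{\mathrm F}\le\varphi_i$.

A.3) $\|[\hat G_i^{(k)}]^{-1}\hat g_i^{(k)}\|_2\le\vartheta_i$.

A.4) $\hat G_i^{(k)}\preceq\Phi_iI$.

Put $\varrho=\max_i\Phi_i/w_i$, $\vartheta=\max_i\sqrt{w_i}\,\vartheta_i$ and $\varphi=\max_i\sqrt{w_i}\,\varphi_i$. The radii in [1, Theorem 3.3] are $\beta C\varrho\vartheta/(1-q)$ for the means and $2\varphi\varrho^2CN^{-1}q^L$ for the covariances. We drop A.2) and replace $\varrho\vartheta$ by the smaller quantity

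$$\nu=\varrho\max_iw_i\vartheta_i .$$

**Theorem 3.4 (ε-ball).** *Under A.1), A.3) and A.4), the following hold for all agents $i,j$ and all $k\ge1$.*

*(i) For both variants,*

$$\|\theta_i^{(k)}-\bar\theta^{(k)}\|_2\le2\beta\nu\sum_{s=0}^{k-1}\tau\big(\Omega^{(k-1)}\cdots\Omega^{(s)}\big)\le(2+o(1))\,\beta\nu\,T_N.\tag{2}$$

*For every $N\geq2$, the first inequality holds and the sum is at most $n\,(n+1)!$.*

*(ii) For FBLA-PMG, with $\epsilon_L$ as in either case of Lemma 3.3 for $\Omega=\Omega^{(k-1)}$,*

$$\Theta_j^{(k)}\succeq(1-\epsilon_L)\Theta_i^{(k)},\qquad \|\Theta_i^{(k)}-\bar\Theta^{(k)}\|_2\le\varrho N^{-1}\epsilon_L.\tag{3}$$

*For FBLA-PMGC, the covariances coincide.*

**Theorem 3.5 (Optimality).** *Let $w_i=1/N$, and let the policy dimension and $L$ be arbitrary.*

*(i) For all $\beta,\nu>0$, there are graphs and local posteriors satisfying A.1)–A.4) such that, for both variants and some $i,k$,*

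$$\|\theta_i^{(k)}-\bar\theta^{(k)}\|_2\ge(2-o(1))\,\beta\nu\,T_N.$$

*(ii) There are a fixed graph and local posteriors satisfying A.1)–A.4) such that FBLA-PMG gives, for all $k\geq1$,*

$$\max_i\|\Theta_i^{(k)}-\bar\Theta^{(k)}\|_2\ge\tfrac19\varrho N^{-1}e^{-(1+o(1))L/S_N}.$$

Optimality refers to all graphs and posterior sequences allowed by the assumptions. On a particular network, the first inequality in (2) and Lemma 3.3(i) can give much smaller bounds. We do not claim that the prefactor $N^8$ is optimal.

## 4. Conclusion

Over strongly connected digraphs, the worst-case radius of the FBLA policy means is asymptotic to $2\beta\nu T_N$. The covariances of FBLA-PMG agree on the worst-case time scale $S_N$, however precise the local posteriors are. A guarantee polynomial in $N$ therefore requires further assumptions or a different mixing rule. As in [1], these results concern agreement between the agents and do not address the quality of the learned policy.

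## Appendix A. Proof of Lemma 3.1

**Step 1: sorted values.** For a nondecreasing sequence $y$, define

$$F_m(y)=\min_{0\le j\le m}\frac{y_1+\dots+y_j+y_{m+1}}{j+1}.$$

This is nondecreasing in $m$, and $F(y+c)=F(y)+c$ for constants $c$. An index $j\geq1$ is a minimizer if its mean $\mu$ satisfies $y_j\le\mu\le y_{j+1}$, because it then minimizes $\sum_{i\le j}(y_i-\mu)$.

Let $x(t+1)=\Omega_tx(t)$ with $\Omega_t\in\mathcal M_N$, and let $\ell(t)$ be $x(t)$ sorted increasingly. Then

$$\ell_m(t+1)\ge F_m(\ell(t)),\qquad 1\le m<N.\tag{4}$$

Indeed, let $\mathcal S$ consist of the $m$ lowest agents. Every agent outside $\mathcal S$ listens to itself, and some agent in $\mathcal S$ listens outside $\mathcal S$. Each of these $N-m+1$ agents averages some $j\le m$ values from $\mathcal S$ with $r\ge1$ values that are at least $\ell_{m+1}$. Its new value is at least $(\ell_1+\dots+\ell_j+r\ell_{m+1})/(j+r)$, which is smallest for $r=1$. This proves (4).

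For $x(0)\ge0$, (4) gives $\ell_m(t+1)\ge\ell_{m+1}(t)/(m+1)$. Since $\ell_1$ is nondecreasing in time,

$$\ell_1(t')\ge\ell_m(t)/m!\qquad\text{for }t'\ge t+m-1.\tag{5}$$

Normalize $\min x(0)=0$ and $\max x(0)=1$. Primed objects will refer to the trajectory $1-x(t)$, so that $\operatorname{osc}x(t)=1-\ell_1(t)-\ell_1'(t)$. Since $\ell_{n+1}(0)+\ell'_{n+1}(0)\ge1$, (5) proves the first claim.

**Step 2: two exact profiles.** Define $Y_1=0$ and

$$Y_1+\dots+Y_{m+1}=(m+1)(Y_m+1).$$

Thus $Y=(0,2,7,23,88,\dots)$. The differences $A_m=Y_{m+1}-Y_m$ satisfy $A_m=mA_{m-1}+1$, so $A_m=\lfloor e\,m!\rfloor$. Hence

$$F(Y)=Y+1,\qquad Y_{m+1}\sim e\,m!,\tag{6}$$

with minimizer $j=m$.

Next define $V_{-1}=0$ and, for $m\ge0$,

$$V_m+2(V_{m-2}+V_{m-4}+\cdots)=(m+1)(V_{m-1}+1),\tag{7}$$

where the sum runs over nonnegative indices. Thus $V_0,V_1,\dots=1,4,13,48,217,\dots$. Put $\xi_m=(V_m-V_{m-1})/((m+2)\,m!)$, so $\xi_0=1/2$ and $\xi_1=1$. Subtracting (7) at $m-2$ from (7) at $m$ gives

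$$(m+2)\xi_m=(m+1)\xi_{m-1}+\xi_{m-2}+2/m!.$$

Therefore $E_m=(m+2)!(\xi_m-\xi_{m-1})$ satisfies $E_1=3$ and $E_m+E_{m-1}=2(m+1)$, whence $E_{2i-1}=E_{2i}=2i+1$. It follows that $\xi_m$ increases to

$$\frac12+\sum_{i\ge1}\Big(\frac1{(2i)!}+\frac1{(2i+1)!}-\frac1{(2i+2)!}\Big)=\sinh1.$$

Using $1\le\xi_m<1.2$ for $m\geq1$ and induction, we obtain

$$(m+1)!\le V_m\le3(m+1)!\quad(m\geq0),\qquad V_m\sim\sinh(1)(m+1)!.\tag{8}$$

Let $U(t)=(V_0,V_0,V_2,V_2,\dots)$ for even $t$ and $U(t)=(V_{-1},V_1,V_1,V_3,V_3,\dots)$ for odd $t$. Then

$$F(U(t))=U(t+1)+1.\tag{9}$$

To see this, use (7). If $U_m(t)<U_{m+1}(t)$, the index $j=m$ gives the mean $V_{m-1}+1$. Otherwise $j=\max(1,m-1)$ gives $V_{m-2}+1$. Both are minimizers by the criterion in Step 1, since $V$ is a strictly increasing integer sequence.

**Step 3: a backward walk.** Let $B=n^3$. We will prove

$$1-\operatorname{osc}x(B)\ge(1-o(1))B/T_N.\tag{10}$$

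Put $h=\lfloor n/2\rfloor$. If $\ell_h(t)$ or $\ell'_h(t)$ exceeds $1/n$ for some $t\le B-n$, then (5) bounds the left side of (10) below by $1/(n\,h!)$. For large $n$, this exceeds both $B/T_N$ and $B/S_N$. Otherwise the choice $j=h$ gives

$$F_n(\ell(t)),\ F_n(\ell'(t))\le\delta:=3/n\qquad(t\le B-n),$$

which we assume from now on.

Define a stochastic matrix $P_t$ on $\{1,\dots,n+1\}$. For $m\le n$, row $m$ is uniform on $\{1,\dots,j\}\cup\{m+1\}$, where $j$ is a minimizer for $F_m(\ell(t))$. Row $n+1$ equals row $n$. Let $\pi(B)$ be the point mass at $1$ and let $\pi(t)=\pi(t+1)P_t$.

By (4), $\ell(t)\ge P_{t-1}\ell(t-1)$ on the first $n+1$ coordinates. Telescoping $\sum_m\pi_m(t)\ell_m(t)$ and discarding nonnegative terms gives

$$\ell_1(B)\ge\sum_{t=1}^{B-n}\sum_{m=n}^{n+1}\pi_m(t)\max(\ell_m(t)-\delta,0).$$

The same holds for the primed objects.

Let $b_u(t)=\#\{i:x_i(t)\le u\}$ and $b'_u(t)=N-b_u(t)$. Then $b_u(t)<m$ means $\ell_m(t)>u$, and $b'_u(t)<m$ means $\ell'_m(t)\ge1-u$. Consequently,

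$$1-\operatorname{osc}x(B)\ge\int_\delta^{1-\delta}D(u)\,du,\tag{11}$$

where

$$D(u)=\sum_{t=1}^{B-n}\sum_{m=n}^{n+1}\Big(\pi_m(t)\mathbf 1[b_u(t)<m]+\pi'_m(t)\mathbf 1[b'_u(t)<m]\Big).$$

**Step 4: inequalities for the walk.** Let $H=\sum_{i=1}^{n+1}1/i$. We claim that, whenever all times involved lie in $[1,B-n]$,

$$n!\,\big(\pi_n(s)+\pi_{n+1}(s)\big)\ge1,\tag{12}$$

$$(n+1)!\,\big(\pi_{n+1}(s)+\pi_{n+1}(s+1)\big)\ge H,\tag{13}$$

$$Y_{n+1}\Big(\pi_n(s)+\sum_{r=s}^t\pi_{n+1}(r)\Big)\ge t-s+1\qquad(t\geq s),\tag{14}$$

$$6(n+1)!\,\pi_{n+1}(s)+V_n\sum_{i=1}^a\pi_{n+1}(s+2i)\ge2a\qquad(a\geq0).\tag{15}$$

They hold equally for $\pi'$.

Call a family of nonnegative nondecreasing sequences $y(t)$, $t\ge s$, a *subsolution* if $y_m(t+1)\le F_m(y(t))$ for $m\le n$. Every subsolution satisfies, for $s\le t\le B-n$,

$$y_1(t+n)\le\sum_m\pi_m(s)y_m(s)+\sum_{r=s+1}^t\pi_{n+1}(r)\big(y_{n+1}(r)-y_n(r)\big).\tag{16}$$

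For the proof, put $\Psi_k(t)=\sum_m\pi_m(t)y_{m\wedge k}(t)$. For $k\le n$ and $\tilde y_m=y_{m\wedge(k+1)}(t)$,

$$[P_t\tilde y]_m\ge F_{m\wedge n}(\tilde y)\ge F_{m\wedge k}(\tilde y)=F_{m\wedge k}(y(t))\ge y_{m\wedge k}(t+1).$$

Hence $\Psi_k(t+1)\le\Psi_{k+1}(t)$, and so $y_1(t+n)=\Psi_1(t+n)\le\Psi_{n+1}(t)$. Moreover,

$$\Psi_{n+1}(r)-\pi_{n+1}(r)\big(y_{n+1}(r)-y_n(r)\big)=\Psi_n(r)\le\Psi_{n+1}(r-1).$$

Summing over $r$ proves (16).

Write $0^j$ for $j$ zeros. For (12), take $y(s+n-m)=(0^{m-1},m!,m!,\dots)$ for $m=n,\dots,1$, followed by the constant sequence $1$. Apply (16) with $t=s$.

For (13), put $z_m=1+\sum_{i=m+2}^{n+1}1/i$ and take

$$y(s+n+1-m)=\big(0^{m-1},\,m!,\,z_m(m+1)!,\,z_m(m+1)!,\dots\big),\qquad m=n+1,\dots,1,$$

followed by the constant sequence $z_0=H$. The displayed sequence has $F_{m-1}=(m-1)!$ for $m\geq2$. For $m\le n$, it has

$$F_m\geq m!\min\Big\{z_m+\frac{z_m}m,\ z_m+\frac1{m+1}\Big\}=z_{m-1}\,m!.$$

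Thus $y$ is a subsolution, and (16) with $t=s+1$ gives (13).

For (14) and (15), we use a common construction. Let $Z(t)$ be nonnegative nondecreasing sequences with $F(Z(t))=Z(t+1)+1$. Fix $\kappa>0$ and $t_1\geq s$. For $s\le t\le t_1$, put $m=t_1-t+1$ and suppose that

$$Z_{m+2}(t)\ge\kappa m\,m!,\qquad \sum_{i\le m}Z_i(t)\le\kappa m!,\qquad \sum_{i\le m+1}Z_i(t)\le2\kappa m!.\tag{17}$$

Then the following is a subsolution:

$$y(t)=\begin{cases}\big(0^{m-1},\kappa m!,\kappa m!,Z_{m+2}(t),Z_{m+3}(t),\dots\big),&t\le t_1,\\ Z(t)+t-t_1,&t>t_1.\end{cases}$$

To verify this for $t\le t_1$, consider first $F_i(y(t))$ with $i\ge m+1$. The means with $j\ge m$ dominate those of $Z(t)$, by (17). A mean with $j<m$ is at least $Z_{i+1}/m\ge(\kappa m!+Z_{i+1})/(m+1)$, which is the mean with $j=m$. So $F_i(y(t))\ge F_i(Z(t))$. For the remaining coordinates, $F_m(y)\ge F_{m-1}(y)=\kappa(m-1)!$ if $m\ge2$, while $F_1(y)=\kappa\ge F_1(Z)$ if $m=1$. For $t>t_1$, equality holds.

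Take $Z(t)=Y$, $\kappa=e$ and $t_1=s+n-1$. The first condition in (17) follows from $Y_{m+2}\ge A_{m+1}$. The sums $\Sigma_m=\sum_{i\le m+1}Y_i$ equal $2,9,32$ for $m=1,2,3$ and satisfy $\Sigma_m\le2\Sigma_{m-1}+e\,m!$. Induction gives $\Sigma_m\le2e\,m!$, which together with $Y_1=0$ yields the other two conditions. In (16), the left side is $t-s+1$, while $e\,n!$ and all the differences are at most $Y_{n+1}$. This proves (14).

Finally, take $Z(t)=U(t-s+n)$, $\kappa=6$ and $t_1=s+n$. Here $Z_m=Z_{m+1}=V_{m-1}$ and $Z_{m+2}=V_{m+1}\ge(m+2)!\ge6m\,m!$. By (7) and (8), $\sum_{i\le m}Z_i=m(V_{m-2}+1)\le4\,m!$ and $\sum_{i\le m+1}Z_i\le7\,m!$. The difference in (16) vanishes for odd $r-s$ and is at most $V_n$ otherwise. Taking $t=s+2a$ proves (15).

We need two averaged forms of these inequalities. First, every interval $I\subseteq[1,B-n]$ satisfies

$$\sum_{t\in I}\pi_{n+1}(t)\ge(1-o(1))\frac{\#I-n^2}{Y_{n+1}}.\tag{18}$$

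We may assume $\#I>n^2$. Call the sum $\Sigma$, and choose $s-1$ among the first $n^2$ times of $I$ with $\pi_{n+1}(s-1)\le\Sigma/n^2$. Row $n$ of $P_{s-1}$ gives $\pi_n(s)\le(n+1)\pi_{n+1}(s-1)\leq(n+1)\Sigma/n^2$. Now apply (14) from $s$ to the end of $I$.

Second, let $R=\lfloor H/4\rfloor$, which tends to infinity. Then

$$\sum_{i=0}^{R-1}\pi_{n+1}(s+2i)\ge(2-o(1))R/V_n.\tag{19}$$

Call this sum $\Sigma$, and start (15) at the smallest of its first $\lceil\sqrt R\rceil$ terms. This gives $(V_n+6(n+1)!/\sqrt R)\Sigma\ge2(R-\lceil\sqrt R\rceil)$, and (19) follows from (8).

**Step 5: time-varying graphs.** Fix $u$. Suppose that $N=2n$. Split $[1,B-n]$ into intervals, starting a new one whenever $b_u(t)\ne n$. An interval that starts with $b_u<n$ contributes at least its length divided by $Y_{n+1}$ to $D(u)$, by (14). The same holds for one that starts with $b_u>n$, using $\pi'$. An initial interval with $b_u=n$ throughout is covered by (18). Thus $D(u)\ge(1-o(1))B/Y_{n+1}$.

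Suppose that $N=2n+1$. At each time, exactly one of $b_u(t)\le n$ and $b'_u(t)\le n$ holds. Consider disjoint windows of $2R$ times. If the same alternative holds twice in succession in a window, the window contributes at least $H/(n+1)!\ge4R/V_n$, by (13). Otherwise the two alternate, and (19) for $\pi$ and $\pi'$ gives $(4-o(1))R/V_n$. Thus $D(u)\ge(2-o(1))B/V_n$.

By (6), (8) and (11), both cases give (10). Submultiplicativity and $B=o(T_N)$ yield the bound on $\tau_N(t)$.

**Step 6: fixed graphs.** If $b_u(t)$ is constant on $[0,B]$, then $D(u)\ge(1-o(1))B/S_N$. For odd $N$, apply (18) to one of the walks. For even $N$ with $b_u=n$, apply it to both. For even $N$ with $b_u\ne n$, use (12) and $1>2/e$.

Now let all matrices equal $\Omega$. Write $\Omega=N^{-1}I+(1-N^{-1})Q$ with $Q$ stochastic, so that $\Omega^t$ is a binomial mixture of powers of $Q$. This binomial law is unimodal with largest atom $O(\sqrt{N/t})$. Its $\ell^1$ distance from its unit shift is twice that atom, and hence

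$$\|x(t+1)-x(t)\|_\infty=O(\sqrt{N/t}).$$

Suppose that $\operatorname{osc}x(n^{12})\geq1/2$. Divide $[n^{11},n^{12}]$ into blocks of $B$ steps, and renormalize the trajectory at the start of each block. Within a block, all coordinates together move by $O(NB\sqrt{N/n^{11}})=O(1/n)$. So $b_u$ is constant in time for all $u$ outside a set of measure $O(1/n)$. By Step 3, each block multiplies the oscillation by at most $1-(1-o(1))B/S_N$. Therefore

$$\operatorname{osc}x(n^{12})\le1-(1-o(1))n^{12}/S_N.$$

This also holds if $\operatorname{osc}x(n^{12})<1/2$. Submultiplicativity completes the proof. ∎

## Appendix B. Proof of Lemma 3.2

**Step 1: ladder schedules.** Place the agents in positions $1,\dots,N$, in an order that may change with time. At time $t$, the first $c_t\in\{n,n+1\}$ positions form the *lower side* and the others form the *upper side*. *Level* $m$ means position $m$ for the lower side and position $N+1-m$ for the upper side.

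For the step into time $t+1$, put $c=c_{t+1}$ and declare each level of each side *full* or *short*. The agent that will occupy level $m$ listens to the present occupants of the following levels, counted from the same end:

$$\{1,\dots,m+1\}\ \text{ if $m$ is full},\qquad \{1,\dots,m-1\}\cup\{m+1\}\ \text{ if $m$ is short}.$$

We impose three conditions:

- Level $1$ is full on both sides.
- No two adjacent levels of a side are short.
- If either innermost level is short, both second-innermost levels are full.

Such a step is realized by a matrix in $\mathcal M_N$. For each short level $m$ that is not innermost, exchange the occupants of levels $m$ and $m+1$. If either innermost level is short, also make the *central exchange* of positions $c$ and $c+1$. These exchanges are disjoint, and they ensure that every agent listens to itself.

For strong connectivity, identify the agents with their present positions and follow listening arcs from position $1$, which stays at level $1$. If $m<m'$ are successive full lower levels, then $m'$ is filled from position $m+1$, unless $m'=c$ and the central exchange occurs. Without that exchange, we therefore reach $1,\dots,c+1$, and $c+1$ listens to $N$. With it, level $c-1$ is full, so we reach $1,\dots,c$, and $c$ listens to $N$. Symmetrically, $N$ reaches $c+1,\dots,N$ and $1$. Since every agent listens to $1$ or $N$, the graph is strongly connected.

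**Step 2: barriers.** Consider a periodic schedule. A *barrier* for one side consists of a number $M>0$, periodic nonnegative sequences $Z(t)$ indexed by level, and periodic numbers $\alpha_t\geq0$, such that:

(a) $Z_m(t)=O(M/n)$ on the levels belonging to that side at time $t$, and $Z_m(t)\ge M$ on the other levels;

(b) for each level $m$ of that side at time $t+1$, the mean of $Z(t)$ over its listening set is at most $Z_m(t+1)+\alpha_t$.

The *rate* of the barrier is the average of $\alpha_t/M$. Periods and the $\alpha_t$ will be bounded independently of $n$. If $x(s)$ is the indicator of the opposite side, induction gives

$$x_m(t)\le\big(Z_m(t)+\alpha_s+\dots+\alpha_{t-1}\big)/M$$

at every level $m$.

Suppose that both sides have barriers, with rates summing to $\gamma$. Choose a multiple $K\sim1/(\gamma\sqrt n)$ of the period. Starting from the indicator of the upper side at any time $s\in[0,K]$, every upper value at time $K$ exceeds every lower value by at least

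$$\lambda=1-\gamma K-O(1/n),\qquad\text{where }1-\lambda\sim\gamma K.\tag{20}$$

Append one step in which each agent listens to its entire side and to one agent of the other side, chosen in common by its side. This graph is strongly connected. It makes the vector constant on each side and preserves (20), with a larger implied constant. Call these $K+1$ steps an *epoch*. Repeating epochs gives

$$\tau_N(t)\ge\lambda^{\lceil t/(K+1)\rceil}\ge(1-o(1))e^{-(1+o(1))\gamma t}.$$

For $\tau_N$, it remains to achieve $\gamma\le(1+o(1))/T_N$.

**Step 3: odd $N$.** Let $c_t=n$ for even $t$ and $c_t=n+1$ for odd $t$. Use $Z(t)=U(t+n)$ on the lower side and $Z(t)=U(t+n+1)$ on the upper side. Declare level $m\ge2$ short in the step into $t+1$ exactly when $Z_m(t)=Z_{m+1}(t)$.

From level $2$ on, the types alternate, and both innermost levels are short. Thus Step 1 applies. By (8) and the proof of (9), these sequences are barriers with $M=V_n$ and $\alpha_t=1$. Hence $\gamma=2/V_n\sim1/T_N$.

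**Step 4: even $N$.** Fix integers $m_0$ and $p\ge6$, to be chosen below, and let $n$ be large. Set $c_t=n+1$ if $p\mid t$ and $c_t=n$ otherwise. Give level $m$ at time $t$ the label

$$f\equiv t+m-n-1\pmod p.$$

If a new level $m$ has label $f$, the old levels $m+1,m,m-1$ have labels $f,f-1,f-2$. A new lower level is short when $f=0$ and $m\ge2$. A new upper level is short when $f\in\{0,2\}$ and $m\ge m_0$. Whenever an innermost level is short, the second-innermost labels belong to $\{1,-1,-3\}$. Thus Step 1 applies.

*Lower side.* Represent the labels by $1,\dots,p$ and put

$$Z_m(t)=\begin{cases}4^f\,m!/\sqrt m,&f<p,\\ 4^p\,(m-1)!/\sqrt m,&f=p.\end{cases}$$

The mean in (b), divided by $Z_m(t+1)$, equals

$$\sqrt{\frac m{m+1}}+\frac{a_f}m+O_p(m^{-2}).$$

The first term comes from level $m+1$. We have $a_1=0$, while $a_f=1/4$ for $1<f<p$ comes from level $m$, and $a_p=1/16$ comes from level $m-1$. The ratio is therefore at most one for all $m$ beyond a threshold depending only on $p$. A constant $\alpha_t=\alpha(p)$ covers the smaller $m$. Condition (a) holds with $M=(n+1)!/\sqrt{n+2}$. This side has rate $o(1/n!)$.

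*Upper side.* For an absolute constant $C_0$, define

$$\psi_m=\frac{Y_m}{(m-1)!}\quad(m\le m_0),\qquad \psi_m=\psi_{m_0}-C_0\Big(\frac1{m_0}-\frac1m\Big)\quad(m>m_0).$$

By (6), a large $m_0$ ensures $2\le\psi_m\le3$ for $m\ge m_0-1$. Put $Z_m(t)=a\,\psi_m(m-1)!$, where

$$a=\begin{cases}m,&f=-1\text{ and }m\ge m_0,\\ 3,&f=1\text{ and }m\ge m_0,\\ 1,&\text{otherwise}.\end{cases}$$

Consider a new level $m\ge m_0$. The old entries up to level $m-2$ sum to $O((m-2)!)$. The entry at level $m-1$ is also $O((m-2)!)$ unless $f=1$. In that case, $Z_m(t)+Z_{m-1}(t)\le6(m-1)!\le3\psi_m(m-1)!$. Hence the mean in (b), divided by $a\,(m-1)!$, is at most

$$\psi_{m+1}+O(m^{-2})\quad\text{if }f\in\{-1,0,2\},\qquad \frac{m\psi_{m+1}+\psi_m}{m+1}+O(m^{-2})\quad\text{otherwise}.$$

These implied constants are absolute. Since $\psi_m-\psi_{m+1}=C_0/(m(m+1))$, a large $C_0$ makes both expressions at most $\psi_m$.

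For $m<m_0$, the mean is $Y_m+1$, except that at two times per period level $m_0$ adds at most $Y_{m_0}$ to it. Thus (b) holds with average $\alpha_t$ at most $1+2Y_{m_0}/p$. Condition (a) holds with $M=\psi_{n+1}n!$, because level $n$ has label $-1$ exactly when it does not belong to the upper side.

Altogether,

$$\gamma\,n!\le\frac{1+2Y_{m_0}/p}{\psi_{m_0}-C_0/m_0}+o(1).$$

Choosing first $m_0$ and then $p$ large brings the fraction arbitrarily close to $1/e$. Letting the tolerance decrease sufficiently slowly with $n$ proves the claim for $\tau_N$.

**Step 5: a fixed graph.** Take $c_t=n$ and all levels full. There are no exchanges, so this schedule uses a single matrix $\Omega$. The profile $Y$ is a barrier on each side, and

$$\gamma=\frac1{Y_{n+1}}+\frac1{Y_{N-n+1}}\sim\frac1{S_N}.$$

The lower rows of $\Omega$ take means of prefixes and the upper rows take means of suffixes. Hence $\Omega$ preserves nondecreasing vectors. Let $\chi$ be the indicator of the upper side. By (20), $\Omega^K\chi-\lambda\chi$ is nondecreasing. Induction shows the same for $\Omega^{jK}\chi-\lambda^j\chi$, so

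$$\operatorname{osc}(\Omega^t\chi)\ge\lambda^{\lceil t/K\rceil}\ge(1-o(1))e^{-(1+o(1))t/S_N}.\tag{21}$$

This proves the claim for $\sigma_N$. ∎

## Appendix C. Proof of Lemma 3.3

**Claim (i).** Let $x(t)$ be column $l$ of $\Omega^t$. By (5), its entries are at least $1/N!$ for $t\ge N-1$. They differ by at most $\tau(\Omega^t)$, which proves the claim.

**Claim (ii).** Let $a_s$ and $b_s$ be the minimum and maximum of $x(sN)$, and let $c$ be its $(n+5)$-th smallest entry. Counted from the top, this entry has rank $N-n-4\le n-3$. Applying (5) to $x-a_s$ and $b_s-x$ gives

$$(n+5)!\,(a_{s+1}-a_s)+(n-3)!\,(b_s-b_{s+1})\ge(c-a_s)+(b_s-c)=b_s-a_s.$$

Put $J=\lceil2(n-3)!\log N!\rceil$ and $r=a_{J+1}/b_{J+1}$. Divide by $b_s$ and sum over $s=1,\dots,J$. Since $a_s$ is nondecreasing, $b_s$ is nonincreasing and $b_1/b_{J+1}\le N!$, we obtain

$$(n+5)!\,r+(n-3)!\log N!\ge J(1-r).$$

Thus $r\ge J/(2J+2(n+5)!)\ge2N^{-8}$ for large $N$.

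Let $L_0=(J+1)N=o(S_N)$. For $L\ge L_0$, Lemma 3.1 gives

$$\frac{\operatorname{osc}x(L)}{\min x(L)}\le\frac{\sigma_N(L-L_0)}r\le N^8e^{-(1-o(1))L/S_N}.$$

For $L<L_0$, we have $\epsilon_L\ge1$ and the claim is trivial. ∎

## Appendix D. Proofs of Theorems 3.4 and 3.5

**Theorem 3.4.** Assumption A.4) gives $\Lambda_l^{(0)}\succeq(N/\varrho)I$. Convex combinations preserve this bound, so $\tilde\Lambda_i^{-1}\preceq(\varrho/N)I$ in both variants, as in [1, Lemma 3.2]. By A.3), $\|\upsilon_i^{(k)}\|_2\le\nu$.

Unrolling (1) from the common initialization, with $W_s=\Omega^{(k-1)}\cdots\Omega^{(s)}$, gives

$$\theta_i^{(k)}-\theta_j^{(k)}=\beta\sum_{s=0}^{k-1}\sum_l\big([W_s]_{il}-[W_s]_{jl}\big)\upsilon_l^{(s)}.$$

Its norm is at most $2\beta\nu\sum_s\tau(W_s)$. Averaging over $j$ and summing the bounds of Lemma 3.1 proves (i).

For (ii), Lemma 3.3 and positivity of the precisions give $\Lambda_i^{(L)}\succeq(1-\epsilon_L)\Lambda_j^{(L)}$. If $\epsilon_L<1$, inversion yields the first part of (3). That part is trivial if $\epsilon_L\geq1$. Consequently,

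$$\Theta_i^{(k)}-\Theta_j^{(k)}\preceq\epsilon_L\Theta_i^{(k)}\preceq\epsilon_L\varrho N^{-1}I.$$

Exchanging $i$ and $j$, and then averaging over $j$, completes the proof. ∎

**Theorem 3.5.** For (i), repeat the epochs of Appendix B with $\gamma\le(1+o(1))/T_N$. Fix a unit vector $z$. Set $\hat G_i^{(k)}=I$, and set $\hat g_i^{(k)}=\nu z$ on the current upper side and $-\nu z$ on the lower side. The assumptions hold with $\varrho=N$ and $\vartheta_i=\nu$, and $\upsilon_i^{(k)}=\hat g_i^{(k)}$ in both variants.

After $j$ epochs, the parameters are constant on each side. Write their difference as $\Delta_jz$. Linearity and (20) give

$$\Delta_{j+1}\ge\lambda\big(\Delta_j+2\beta\nu(K+1)\big).$$

Since $(K+1)\lambda/(1-\lambda)\sim1/\gamma$, some epoch ends with $\Delta\ge(2-o(1))\beta\nu T_N$.

Make one more step, with zero gradients. Choose a cyclic order in which an upper agent $i$ has an upper successor. Let $i$ listen only to itself and its successor. Let every other agent listen to itself, its successor and the entire lower side. The cycle makes this graph strongly connected. Measured along $z$ from the old lower value, agent $i$ stays at $\Delta$ and all others move into $[0,2\Delta/n]$. Hence $\|\theta_i-\bar\theta\|_2\ge(1-3/n)\Delta$.

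For (ii), use $\Omega$ and $\chi$ from (21), zero gradients, and $[\hat G_i^{(k)}]^{-1}=(1+\chi_i)I$. Then $\varrho=N$ and

$$\Theta_i^{(k)}=\big(1+[\Omega^L\chi]_i\big)^{-1}I.$$

Two of these matrices differ in norm by at least $\frac14\operatorname{osc}(\Omega^L\chi)$. One of them is at least half that far from the average, and (21) proves the claim. ∎

## References

[1] A.A. Saucan, S. Das, M.Z. Win, Decentralized fused-learner architectures for Bayesian reinforcement learning, Artif. Intell. 331 (2024) 104094.

[2] M. Assran, J. Romoff, N. Ballas, J. Pineau, M. Rabbat, Gossip-based actor-learner architectures for deep reinforcement learning, in: Adv. Neural Inf. Process. Syst., vol. 32, 2019.

[3] M. Ghavamzadeh, Y. Engel, M. Valko, Bayesian policy gradient and actor-critic algorithms, J. Mach. Learn. Res. 17 (66) (2016) 1–53.

[4] V.D. Blondel, J.M. Hendrickx, A. Olshevsky, J.N. Tsitsiklis, Convergence in multiagent coordination, consensus, and flocking, in: Proc. IEEE Conf. Decis. Control, 2005, pp. 2996–3000.

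[5] M. Cao, A.S. Morse, B.D.O. Anderson, Reaching a consensus in a dynamically changing environment: convergence rates, measurement delays, and asynchronous events, SIAM J. Control Optim. 47 (2008) 601–623.

[6] A. Olshevsky, J.N. Tsitsiklis, Convergence speed in distributed consensus and averaging, SIAM J. Control Optim. 48 (2009) 33–55.

[7] B. Charron-Bost, M. Függer, T. Nowak, Approximate consensus in highly dynamic networks: the role of averaging algorithms, arXiv:1408.0620.

[8] B. Chazelle, The total s-energy of a multiagent system, SIAM J. Control Optim. 49 (2011) 1680–1706.

[9] B. Chazelle, A sharp bound on the s-energy and its applications to averaging systems, arXiv:1802.01207.

[10] B. Chazelle, K. Karntikoon, The s-energy and its applications, arXiv:2410.22341.

[11] L. Liang, Y. Song, K. Yuan, Decentralized optimization over time-varying row-stochastic digraphs, arXiv:2512.24483.

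[12] R. Ofir, A.S. Morse, On determining the convergence rate of an infinite product of stochastic matrices, arXiv:2607.03623.

[13] S.G. Aksoy, F. Chung, M. Tait, J. Tobin, The maximum relaxation time of a random walk, arXiv:1804.05500.

[14] S. Aksoy, F. Chung, X. Peng, Extreme values of the stationary distribution of random walks on directed graphs, arXiv:1602.01162.

[15] S.G. Aksoy, Random Walks on Directed Graphs and Orientations of Graphs, Ph.D. thesis, University of California, San Diego, 2017.

[16] J.M. Hendrickx, J.N. Tsitsiklis, Convergence of type-symmetric and cut-balanced consensus seeking systems, IEEE Trans. Autom. Control 58 (2013) 214–218.

[17] A. Olshevsky, J.N. Tsitsiklis, Degree fluctuations and the convergence time of consensus algorithms, IEEE Trans. Autom. Control 58 (2013) 2626–2631.
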